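# Polynomial-time estimation of multi-layer unnormalized models, and its application to the two-layer model of natural images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Noise-contrastive estimation and score matching remove the partition function from the estimation problem. For a multi-layer model, however, their objectives must still be optimized over unknown filters, pooling weights and nonlinearities, and the theory describes only the global optimum. We give an estimator that provably learns such models from unlabeled data in polynomial time. The log-density may contain a number of nonlinear units proportional to the dimension. Each unit is an unknown smooth function of a bounded number of unknown filters. The filters may be dense and overcomplete, and different units may share them. We assume light tails and quantitative non-degeneracy, but not independence, random weights or rapid mixing. The estimator finds the number of units and the subspace on which each unit acts. For sub-Gaussian data it also learns the distribution in total variation. For the two-layer model of natural image statistics, it recovers the weights of both layers without knowing the nonlinearities.

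**Keywords:** unnormalized models, multi-layer networks, polynomial-time estimation, identifiability, natural image statistics

## 1. Introduction

We study density estimation in the following setting. We have independent observations of a random vector $x\in\mathbb R^n$ with probability density function (pdf) $p_d$. Up to a constant, $\ln p_d$ is computed by a network whose weights and nonlinearities are unknown. The leading example is the two-layer model

$$\ln p_d(x)=-\tfrac12x^T\Lambda x+\sum_{k=1}^m g_k(\sqrt{y_k})+c,\qquad y_k=\sum_i Q_{ki}(w_i^Tx)^2. \tag{1}$$

The $w_i$ are linear filters, the weights $Q_{ki}\ge0$ pool their squared outputs, and $c$ normalizes the pdf. Versions of this model were fitted to natural images by Osindero et al. (2006), Köster and Hyvärinen (2010), and Gutmann and Hyvärinen (2012). The last paper also learned the nonlinearity, and found that a unit typically pools only a few filters.

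Estimation of such a model meets two obstacles. The first is that $c$ is defined by an intractable integral. Contrastive divergence (Hinton, 2002), score matching (Hyvärinen, 2005) and noise-contrastive estimation (Gutmann and Hyvärinen, 2012) were designed to avoid it. The second is that the resulting optimization problem is not convex. The consistency theorem for noise-contrastive estimation concerns a global maximizer, and does not say whether one can be computed.

Polynomial guarantees are available in several other settings. Score matching has been analyzed for polynomial log-densities, where it is a convex problem (Pabbaraju et al., 2023; Smedira et al., 2026). Ising models and some restricted Boltzmann machines can be learned when the weights are sparse or $\ell_1$-bounded in the observed coordinates (Bresler, 2015; Bresler et al., 2019; Goel et al., 2020). Hidden subspaces can be found when they are independent (Vempala and Xiao, 2012). Network weights can be identified from derivatives when the network can be queried, or when its outputs are observed on inputs with known density (Janzamin et al., 2015; Fornasier et al., 2021, 2022). In Eq. (1), the filters are dense, the units are dependent, and no value of the network is ever observed. We know of no earlier polynomial-time guarantee for this model, even with known nonlinearities.

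In this paper we prove one, for a class that contains Eq. (1) as well as deeper networks. The estimator alternates between a convex regression and a search for subspaces. We show that each round halves the total error, from an empty initialization onward.

Section 2 defines the model class and the estimator, and states its properties. Section 3 applies it to Eq. (1), and Section 4 concludes. The proofs of the theorems are in the appendix.

## 2. Estimation by repeated regression

Subsection 2.1 describes the models and Subsection 2.2 the idea of the method. Subsection 2.3 defines the estimator, and Subsection 2.4 gives the guarantees. Subsection 2.5 shows that they cover slowly mixing models.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the operator norm. Expectations are over $p_d$, and $\|v\|_j=(\mathrm E|v(x)|^j)^{1/j}$. The orthogonal projector onto a subspace $L$ is $P_L$. The score is $s=\nabla\ln p_d$.

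### 2.1 The model class

We consider

$$\ln p_d(x)=b^Tx-\tfrac12x^T\Lambda x+\sum_{k=1}^m f_k(U_k^Tx)+c, \tag{2}$$

where $\Lambda$ is symmetric and each $U_k$ has between one and $r$ orthonormal columns. We call $F_k(x)=f_k(U_k^Tx)$ a *unit*. Its subspace $L_k$ is the range of $U_k$, with projector $P_k$. Everything in Eq. (2), including $m$, is unknown. A network of any depth has this form if each of its top units depends on at most $r$ first-layer filters.

Call a smooth function $f$ *irreducible* if $\sigma(\partial)f\not\equiv0$ for every nonzero homogeneous polynomial $\sigma$. This excludes polynomials, and functions like $g(t_1)+g(t_2)$ that should be counted as two units. A family $\mathcal F$ of smooth functions of at most $r$ variables is *admissible* if:

- its members are irreducible, with $f(0)=0$ and $\nabla f(0)=0$;
- for each $i\ge2$, the derivatives $\nabla^if$ are uniformly bounded;
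- it is compact under locally uniform convergence of all derivatives.

Section 3 gives an explicit infinite-dimensional example. We fix $r$, a constant $B\ge1$ and an admissible family $\mathcal F$, and assume:

(a) $\|\Lambda\|\le B$ and $\sum_kP_k\preceq BI$.

(b) $\|(I-P_l)P_k\|\ge1/B$ whenever $k\ne l$.

(c) $f_k\in\mathcal F$ for all $k$.

(d) $\mathrm E\exp(|u^Tx|/B)\le2$ for all unit vectors $u$.

Condition (a) allows any constant degree of overcompleteness. Condition (b) says that no subspace is nearly contained in another. The subspaces may intersect, or come arbitrarily close to intersecting.

### 2.2 Learning the features from the residual

For a list $\mathcal L$ of candidate subspaces, let

$$\Delta(\mathcal L)=\sum_k\min_{L\in\mathcal L}\|P_L-P_k\|^2. \tag{3}$$

Useless candidates are not penalized. We fit the score by splines along the candidates, together with all polynomials of a fixed degree $D$. The splines leave a residual of squared size at most of order $\Delta$. The polynomials capture all but a small fraction of this residual, without our knowing where it lies.

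We then extract a new list from high derivatives of the fitted score. Its error is at most a constant times the squared error of the fit, and this constant depends on neither $n$ nor $D$. A sufficiently large constant $D$ therefore halves $\Delta$.

Alternating between directions and splines goes back to projection pursuit (Friedman et al., 1984). Isolating ridge functions by differentiation appears in Buhmann and Pinkus (1999) and Fornasier et al. (2021). Step 3 below adapts the random contractions of Ma et al. (2016) and the spectral truncation of Schramm and Steurer (2017). What we add is the dimension-free contraction of $\Delta$, and an exact way of separating units whose subspaces overlap (Lemma 7).

### 2.3 Definition of the estimator

Let $n\ge2$, let $\varepsilon\in(0,1)$ be the target accuracy, and put $\eta=(\varepsilon/n)^{C_*}$. The constants $q,D_0,R,\rho,K,D,C_*$ and the generic constant $C$ depend only on $r,B,\mathcal F$. By "poly" we mean a constant power of $n/\eta$. The symbol $\bar{\mathrm E}$ denotes an average over a fresh batch of poly observations.

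For tensors $T$ and $h$, $T[h]$ is the contraction of $h$ with the last indices of $T$. Let $\varphi$ be the centered tensor-product B-spline of order $8q$ with integer knots.

First compute a basis $\psi_1,\dots,\psi_J$ of the polynomials of degree at most $D_0$, orthonormal for the squared norm $\sum_{i\ge0}\bar{\mathrm E}|\nabla^i\psi|^2$. The initial list contains only the zero subspace. One round has four steps.

1. *Regression.* Take as features the monomials of degree at most $D$ and the splines $\varphi(U_L^Tx/\eta-z)$. Here $U_L$ is an orthonormal basis of a nonzero $L\in\mathcal L$, and $z$ is an integer vector with $|z|\le\eta^{-2}$. Let $\hat s$ minimize the score matching objective
$$\bar{\mathrm E}\{|v|^2+2\operatorname{div}v\} \tag{4}$$
over vector fields $v$ whose components are linear combinations of the features, with coefficients bounded by poly. The field need not be a gradient.

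2. *Moments.* For $a=(a_1,\dots,a_J)$, where each $a_j$ is a tensor of order $q$, define the tensor of order $q+1$
$$\hat Ma=\sum_j\bar{\mathrm E}\{\psi_j\nabla^{2q}\hat s\}[a_j]. \tag{5}$$

3. *Proposals.* View $\hat Ma$ as an $n\times n^q$ matrix, and let $Y_i$ be the images of the coordinate vectors. Let $\Pi_1$ and $\Pi_2$ project onto the eigenvectors of $\sum_iY_iY_i^T$ and $\sum_iY_i^TY_i$, respectively, with eigenvalues at most $K$. For a standard normal $a$, propose the top left singular vector of $\Pi_1(\hat Ma)\Pi_2$, with both signs. Do this $\lceil n^{K^2+1}/\eta\rceil$ times.

4. *Refinement.* From each proposal $u_0$, make $\lceil\log_2(1/\eta)\rceil$ updates $u_{t+1}=u_t+z$, where $(z,a)$ minimizes
$$\Big|\hat Ma-u_t^{\otimes(q+1)}-\tfrac{d}{d\tau}(u_t+\tau z)^{\otimes(q+1)}\big|_{\tau=0}\Big|\quad\text{subject to }|z|\le2^{-t}\rho,\ |a|\le R. \tag{6}$$
The new list consists of the spans of all sets of at most $r$ iterates.

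Run $\lceil2\log_2(1/\eta)\rceil$ rounds, repeat Steps 1 and 2 once more, and finish as follows.

5. *Selection.* Accept a nonzero $L\in\mathcal L$ if $\min_{|a|\le R}|\hat Ma-u^{\otimes(q+1)}|\le\sqrt\eta$ for all $u$ in an $\eta$-net of its unit sphere. Go through the accepted subspaces in order of decreasing dimension. Keep $L$ unless $\|(I-P_{L'})P_L\|\le1/(2B)$ for some $L'$ already kept. Denote the kept subspaces by $\hat L_k$, with projectors $\hat P_k$ and orthonormal bases $\hat U_k$.

6. *Final fit.* Minimize Eq. (4) over $v=\nabla\hat G$, where
$$\hat G(x)=\hat b^Tx-\tfrac12x^T\hat\Lambda x+\sum_k\hat f_k(\hat U_k^Tx),\qquad \hat f_k(t)=\sum_{|z|\le\eta^{-2}}\beta_{k,z}\,\varphi(t/\eta-z). \tag{7}$$
Require $|\hat b|,|\hat\Lambda|\le Cn$. Require also that the finite differences of order $i$ of the coefficients, extended by zero, are at most $C\eta^i$ in absolute value for $2\le i\le8q-2$.

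All minimizations are convex and are solved to additive accuracy $\eta^2$. We count operations in real arithmetic, with eigendecompositions and normal random variables at their usual cost.

### 2.4 Properties of the estimator

**Theorem 1 (Recovery of the units)** *Assume (a) to (d). The estimator uses at most $(n/\varepsilon)^C$ observations and operations. With probability at least $1-\varepsilon$ it returns exactly $m$ subspaces, and after relabeling*

$$\max_k\|\hat P_k-P_k\|\le\varepsilon,\qquad\|\nabla\hat G-\nabla\ln p_d\|_2\le\varepsilon.$$

Section A.2 contains the proof. In particular, the number of units and their subspaces are identifiable.

The exponent $C$ depends on $r$, $B$ and $\mathcal F$. Some dependence on $\mathcal F$ is to be expected. Already for one hidden direction, the cost of statistical query algorithms has an exponent that grows with the number of moments shared with a Gaussian (Diakonikolas et al., 2017).

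In general, an accurate score does not determine the relative weights of separated modes (Koehler et al., 2023). For our model class it does.

**Theorem 2 (Total variation)** *Assume in addition that $\mathrm E\exp((u^Tx)^2/B)\le2$ for all unit vectors $u$. Put $\kappa=C\sqrt{\ln(n/\varepsilon)}$. Let $\Omega$ be the set of $x$ such that $|x|\le\kappa\sqrt n$, and $|P_Vx|\le\kappa$ for every sum $V$ of at most $q$ of the $\hat L_k$. With probability at least $1-\varepsilon$, the pdf proportional to $\exp(\hat G)1_\Omega$ is within $\varepsilon$ of $p_d$ in total variation.*

Section A.3 contains the proof. The restriction to $\Omega$ avoids extrapolating the nonlinearities to regions without data. The estimate is itself an unnormalized model.

### 2.5 The tail condition does not imply mixing

Take a 3-regular expander graph on $\{1,\dots,n\}$ and $p_d\propto\exp(-|x|^2/2-\beta H)$, where $\beta>0$ and

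$$H(x)=\sum_{i\sim j}\{1-\cos(2x_i-2x_j)\}+\sum_i\{1-\cos4x_i\}.$$

Conditions (a) to (c) hold with constants independent of $n$. The function $e^{-\beta H}$ is a sum of cosines with nonnegative coefficients, so its integral against a shifted standard normal pdf is largest at zero shift, as in Banaszczyk (1993). Hence $\mathrm Ee^{u^Tx}\le e^{|u|^2/2}$, and both theorems apply for every $\beta$.

With $c_i=\cos2x_i$, we have $H\ge\frac12\sum_{i\sim j}(c_i-c_j)^2+2\sum_i(1-c_i^2)$. By expansion, $H\ge n/C$ on the strip $|\sum_ic_i|\le n/2$. For small $\zeta$, this strip separates the cubes of side $\zeta$ around $0$ and $(\pi/2,\dots,\pi/2)$. Each cube has Gaussian measure at least $(\zeta/C)^n$, and on it $H\le C\zeta^2n$. For a large constant $\beta$, the strip is thus exponentially less probable than either cube, so the Poincaré constant is exponentially large.

## 3. The two-layer model of natural images

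We return to Eq. (1). We remove its scaling ambiguities by requiring $|w_i|=1$ and $\sum_iQ_{ki}=1$. Let $W$ be the matrix of filters. We keep (d) and replace the other conditions by the following, for fixed constants $B,B_2,B_3,\dots$

(a′) $\|\Lambda\|,\|W\|\le B$, and the Gram matrix of any $2r$ or fewer filters is $\succeq I/B$.

(b′) Each row and column of $Q$ has between one and $r$ nonzero entries, all at least $1/B$. No row has its support contained in that of another row, and likewise for columns.

(c′) Each $g_k$ is even and smooth, $|g_k^{(i)}|\le B_i$ for $i\ge2$, and $\max_{|\tau|\le B}|g_k'''(\tau)|\ge1/B$.

Pooling over overlapping windows on a ring or torus satisfies (b′). Some condition on the columns is necessary, since two filters with equal columns can be rotated into each other without changing the pdf. Condition (c′) only asks that $g_k$ be smooth and not close to a quadratic, which $\Lambda$ would absorb. It covers the thresholding nonlinearities of Gutmann and Hyvärinen (2012), and non-monotonic ones as well.

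**Theorem 3 (Recovery of both layers)** *Assume Eq. (1), (a′) to (c′), and (d). There is an estimator using at most $(n/\varepsilon)^C$ observations and operations that, with probability at least $1-\varepsilon$, returns a model $\hat G$ of the form (1) with the correct numbers of filters and units. Up to relabeling and the signs of the filters,*

$$\max_i|\hat w_i-w_i|\le\varepsilon,\qquad\max_{k,i}|\hat Q_{ki}-Q_{ki}|\le\varepsilon,\qquad\|\nabla\hat G-\nabla\ln p_d\|_2\le\varepsilon.$$

*Under the tail condition of Theorem 2, its conclusion also holds for this $\hat G$.*

Section A.4 contains the proof. The filters are found by intersecting the subspaces of Theorem 1. The pooling weights come from a linear equation that expresses the elliptical symmetry of each unit and does not involve its nonlinearity.

For the topographic product of Student-t model (Osindero et al., 2006) with a Gaussian factor, the tail conditions hold automatically.

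**Corollary 4** *Assume (a′), (b′) and $\Lambda\succeq I/B$. Let $g_k(\tau)=-\alpha_k\ln(1+\beta_k\tau^2)$ with $\alpha_k,\beta_k\in[1/B,B]$. Then $W$, $Q$ and the distribution in total variation can be estimated in polynomial time.*

**Proof** Each factor $(1+\beta_ky_k)^{-\alpha_k}$ is a mixture of functions $e^{-\lambda y_k}$ with $\lambda\ge0$. So $p_d$ is a mixture of centered Gaussians with precision matrices $\succeq I/B$, and is sub-Gaussian. Theorem 3 applies after enlarging $B$. ■

## 4. Conclusions

We have shown that multi-layer unnormalized models with dense filters, overlapping pools and unknown nonlinearities can be estimated in polynomial time. For the two-layer model of natural images, the weights of both layers are determined by the distribution and can be computed from a sample. The estimator never samples from the model or evaluates its partition function.

The result establishes tractability and is not a practical algorithm. The exponent is large, and part of it comes from a compactness argument. The pool size and the degree of overcompleteness are constants. The true nonlinearities must be smooth, which excludes cubic splines and the absolute value. We also work on $\mathbb R^n$, whereas Gutmann and Hyvärinen (2012) normalize the data to a sphere. Whether gradient ascent on the noise-contrastive objective has a comparable guarantee remains open.

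## Appendix A. Proofs of the theorems

### A.1 Preliminaries

The constants are fixed in the order $q,D_0,R,\rho,K,D,C_*$. In an inequality used to fix one of them, $C$ depends neither on that constant nor on later ones. A quantity is *negligible* if it is at most $(n/\varepsilon)^C\eta^{1/C}$. Since $C_*$ is chosen last, negligible quantities can be made smaller than any fixed power of $\varepsilon/n$.

We may assume that $\mathcal F$ is closed under orthogonal changes of variables. A tensor $h$ of order $j$ defines the polynomial $h(\xi)=\langle h,\xi^{\otimes j}\rangle$. We write $\|A\|_{H^j}^2=\sum_{i\le j}\|\nabla^iA\|_2^2$.

Condition (a) gives $m\le Bn$. With the projectors acting on any one tensor index, it also gives

$$\sum_k|P_kT|^2\le B|T|^2,\qquad\Big|\sum_kP_kT_k\Big|^2\le B\sum_k|T_k|^2. \tag{8}$$

For $i\ge1$, the tensor $\nabla^{i+1}F_k[u]$ lies in $L_k^{\otimes i}$ and has norm at most $C|P_ku|$. Both parts of Eq. (8) together give

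$$|\nabla^is(x)[u]|\le C|u|\qquad(i\ge1). \tag{9}$$

Since $p_d$ has all moments and $s$ is Lipschitz, we may integrate by parts against functions whose derivatives grow polynomially. In particular $\mathrm Es=0$, so $|b|\le C\sqrt n$. The expectation of Eq. (4) is $\|v-s\|_2^2-\|s\|_2^2$.

*Sampling errors.* The estimator uses poly many averages. Each is taken over fresh data, of a function bounded by $\mathrm{poly}\cdot(1+|x|)^C$. By Chebyshev's inequality, batches of size poly make all of them accurate to any prescribed inverse poly, except with probability $\eta$. We work on this event.

As the coefficients are bounded by poly, Eq. (4) is then uniformly accurate to $\eta^2$. Also $|\hat M-M(\hat s)|\le\eta$, where $M(v)$ is defined like Eq. (5), with $v$ in place of $\hat s$ and true expectations.

Taylor expansion about $x$ bounds the coefficients of a polynomial of degree $D_0$ by $n^C(1+|x|)^{D_0}$ times the norm of its value and derivatives at $x$. The Gram matrix of the monomials in $H^\infty$ is therefore $\succeq n^{-C}I$. So the $\psi_j$ have coefficients bounded by poly, and

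$$\tfrac12|\alpha|\le\Big\|\sum_j\alpha_j\psi_j\Big\|_{H^\infty}\le2|\alpha|. \tag{10}$$

### A.2 Proof of Theorem 1 (recovery of the units)

#### A.2.1 Lemmata

For a Gaussian pdf, the first lemma is the standard continuity of the divergence operator (Nualart, 2006). Here it follows from Eq. (9) alone.

**Lemma 5** *For fields $A$ and $v$ with $j+1$ continuous derivatives of polynomial growth,*
$$|\mathrm E\langle A,\nabla^jv\rangle|\le C\|A\|_{H^j}\|v\|_2 .$$

**Proof** For a vector field $a$, put $\nabla^*a=-\operatorname{div}a-s^Ta$, so that $\mathrm E\{a^T\nabla f\}=\mathrm E\{f\,\nabla^*a\}$. We have $\partial_i\nabla^*a=\nabla^*\partial_ia-(\partial_is)^Ta$. Taking $f=\nabla^*a$ and integrating by parts again,

$$\mathrm E(\nabla^*a)^2=\sum_{i,l}\mathrm E\{\partial_la_i\,\partial_ia_l\}-\mathrm E\{a^T(\nabla s)a\}\le C\|a\|_{H^1}^2 .$$

By the product rule, $\nabla^i\nabla^*a-\nabla^*\nabla^ia$ is a bounded number of terms, each contracting $\nabla^ls$ with $\nabla^{i-l}a$ in one index, where $1\le l\le i$. By Eq. (9), each has norm at most $C|\nabla^{i-l}a|$. Hence $\|\nabla^*a\|_{H^i}\le C\|a\|_{H^{i+1}}$. Summing over free indices extends this bound to tensor fields. Now move the $j$ derivatives from $v$ to $A$, and apply the Cauchy–Schwarz inequality. ■

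**Lemma 6** *Let $U$ have at most a constant number of orthonormal columns, and let $\mu$ be the pdf of $t=U^Tx$. Let $\mathcal G$ be a fixed family of continuous, possibly vector-valued functions of $t$, compact under locally uniform convergence and satisfying $|g(t)|\le C(1+|t|)$. The following hold uniformly in $n$, $p_d$ and $U$.*

*(i) $\mathrm Ee^{|t|/C}\le2$ and $\mu(t)\ge e^{-C(1+|t|^2)}$.*

*(ii) For each $\gamma>0$ there is a finite set of polynomials containing an approximation of each $g\in\mathcal G$ to within $\gamma$ in $L^4(\mu)$.*

*(iii) If $0\notin\mathcal G$, there is a degree $D'$ with $\max_{|\beta|\le D'}|\mathrm E\,t^\beta g(t)|\ge1/C$ for all $g\in\mathcal G$.*

**Proof** (i) The first bound follows from (d) and Hölder's inequality. With $\phi$ the standard normal pdf,
$$\mu(t_0)=\mathrm E\{\phi(t)\,p_d(x+U(t_0-t))/p_d(x)\}.$$
Jensen's inequality and Eq. (9) give
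$$\ln\mu(t_0)\ge\mathrm E\{(t_0-t)^TU^Ts\}-C\,\mathrm E|t_0-t|^2-C.$$
By integration by parts, the first term is the number of columns of $U$.

For the other parts, recall that a signed measure with an exponential moment is zero if all its moments vanish, because its Fourier transform is analytic.

(ii) By this fact and the Hahn–Banach theorem, for $\lambda>0$ the polynomials are dense among the continuous $g$ with $ge^{-\lambda|t|}\to0$, under the norm $\sup|g|e^{-\lambda|t|}$. The family $\mathcal G$ is compact in this norm. For a small constant $\lambda$, the norm controls the $L^4(\mu)$ norm by (i).

(iii) Otherwise there are pairs $(g_i,\mu_i)$ along which every moment of $g_i\mu_i$ tends to zero. Pass to a subsequence on which $g_i\to g\in\mathcal G$ and $\mu_i\to\mu$ weakly. By (i), the limit $\mu$ has an exponential moment and full support, and all moments of $g\mu$ vanish by uniform integrability. So $g=0$, a contradiction. ■

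The next lemma separates overlapping units with polynomials whose degree does not depend on $m$.

**Lemma 7** *There is an integer $q\ge3$, depending only on $r$ and $B$, such that the following hold for any subspaces $L_1,\dots,L_m$ of dimension at most $r$ with $\sum_lP_l\preceq2BI$.*

*(i) Let $1\le\dim L\le r$ and $0<\tau\le1$. Then $L$ has an orthonormal basis such that, for each basis vector $w$, there is a tensor $h=w\otimes h'$ of order $q$ with $|h|\le1$ and $h(w)\ge\tau^q/C$, whose polynomial vanishes on every $L_l$ with $\|(I-P_l)P_L\|\ge\tau$.*

*(ii) The identity on tensors of order $q$ is a sum of at most $(m+1)^q$ linear maps of norm at most $C$. Each map annihilates $L_l^{\otimes q}$ for all but at most $q$ indices $l$.*

**Proof** Put $\theta=1/(4rB)$, and join $k\ne l$ if $\|P_kP_l\|>\theta$. Since
$$\sum_l\|P_kP_l\|^2\le\sum_l\operatorname{tr}(P_kP_l)\le2rB,$$
this graph has bounded degree. It has a proper coloring with a constant number $\chi$ of colors. Within one color, $\sum_{l\ne k}\|P_kP_l\|^3\le2rB\theta=\frac12$. For tensors $T_l\in L_l^{\otimes3}$ of one color, it follows that

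$$\Big|\sum_lT_l\Big|^2\ge\tfrac12\sum_l|T_l|^2. \tag{11}$$

Set $q=3\chi+\lceil2B/\theta^2\rceil+1$.

(i) Call $l$ a target if $\|(I-P_l)P_L\|\ge\tau$. If $\|P_lP_L\|\le\frac12$, all unit vectors of $L$ are at distance at least $\frac12$ from $L_l$. There are at most $8rB$ other targets. For each, the top right singular vector $v_l$ of $(I-P_l)P_L$ satisfies $\operatorname{dist}(w,L_l)\ge\tau|v_l^Tw|$ for $w\in L$. With positive probability, all vectors of a random orthonormal basis of $L$ are therefore at distance at least $\tau/C$ from all targets. Fix such a basis and one of its vectors $w$.

At most $2B/\theta^2$ indices have $|P_lw|>\theta$. For each target among them, take the linear factor $(I-P_l)w/|(I-P_l)w|$. It vanishes on $L_l$ and is at least $\tau/C$ at $w$.

For each color, let $\Pi$ project onto the sum of the $L_l^{\otimes3}$ of that color with $|P_lw|\le\theta$. By Eq. (11), summing over these $l$,
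$$|\Pi w^{\otimes3}|^2\le2\sum_l|P_lw|^6\le4B\theta^4\le\tfrac12.$$
So the cubic factor $(I-\Pi)w^{\otimes3}$ has norm at most one, is at least $\frac12$ at $w$, and vanishes on all these $L_l$. Let $h$ be the tensor product of all the factors, preceded by enough copies of $w$ to reach order $q$.

(ii) For one color, write a tensor of order three as $T=T_0+\sum_lT_l$, with $T_l\in L_l^{\otimes3}$ and $T_0$ orthogonal to all these spaces. By Eq. (11), the decomposition is unique and the maps $T\mapsto T_l$ have norm at most $\sqrt2$. Apply the decomposition for the $i$-th color to the $i$-th triple of indices, and multiply out. Each resulting map selects at most one index of each color, and annihilates $L_l^{\otimes q}$ for every $l$ not selected. ■

We apply part (i) with $L=L_k$ and $\tau=1/B$. By (b), each basis vector $w$ of $L_k$ comes with a tensor $h=w\otimes h'$ such that $|h|\le1$, $h(w)\ge1/C$, and $h$ vanishes on all $L_l$ with $l\ne k$. We call $(w,h)$ an *isolating pair* for $k$. Note that $h(\partial)F_l=0$ for $l\ne k$.

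Put $M=M(s)$. It is an array with $2q+1$ tensor indices and the index $j$.

**Lemma 8** *For suitable constants $D_0$ and $R$:*

*(i) $|M(v)|\le C\|v\|_2$.*

*(ii) Contracting any one tensor index of $M$ with a unit vector leaves an array of norm at most $C$.*

*(iii) Every $Ma$ is a linear combination of tensors $\xi^{\otimes(q+1)}$ with $\xi\in\bigcup_lL_l$.*

*(iv) Let $(w,h)$ be an isolating pair for $k$, and let $u\in L_k$ with $|u|\le2$. Then $Ma=u^{\otimes(q+1)}$ for some $a=(\alpha_jh)_j$ with $|a|\le R$.*

**Proof** (i) If $\sum_j|A_j|^2=1$, then $A=\sum_j\psi_jA_j$ has $\|A\|_{H^{2q}}\le2$ by Eq. (10). Apply Lemma 5.

(ii) Eq. (10) gives $\sum_j(\mathrm E\psi_jf)^2\le4\mathrm Ef^2$ for any $f$. Apply this to each entry of $\nabla^{2q}s[u]$, and use Eq. (9) and the symmetry of $\nabla^{2q}s$.

(iii) We have $\nabla^{2q}s=\sum_l\nabla^{2q+1}F_l$. The contribution of unit $l$ to $Ma$ is a symmetric tensor in $L_l^{\otimes(q+1)}$, and such tensors are spanned by the powers $\xi^{\otimes(q+1)}$, $\xi\in L_l$.

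(iv) Let $\psi$ be a polynomial of degree at most $D_0$ in $t=U_k^Tx$, and write $\psi=\sum_j\alpha_j\psi_j$. By Eq. (10) and Lemma 6(i), $|\alpha|$ is at most $C$ times the norm of the coefficients of $\psi$ in $t$. For $a=(\alpha_jh)_j$,
$$Ma=\mathrm E\{\psi\,\nabla^{q+1}h(\partial)F_k\}.$$
This defines a linear map from the coefficients of $\psi$ to the symmetric tensors in $L_k^{\otimes(q+1)}$. Its adjoint sends $T$ to the moments $\mathrm E\{t^\beta\sigma(\partial)f_k\}$, where $\sigma(\xi)=T(U_k\xi)\,h(U_k\xi)$.

For polynomials of fixed degrees in at most $r$ variables, the norm of a product is at least a constant times the product of the norms, by compactness. As $h(w)\ge1/C$, the norm of $\sigma$ is at least $|T|/C$. Apply Lemma 6(iii) to the functions $\sigma(\partial)f$, with $f\in\mathcal F$ and $\sigma$ homogeneous of degree $2q+1$ and of unit norm. They are nonzero by irreducibility. For a suitable $D_0$ the adjoint is thus bounded below, so the map is onto and has a bounded right inverse. ■

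**Lemma 9** *For each $\gamma\in(0,1)$ there is a degree $D$ such that Step 1 gives*
$$\|\hat s-s\|_2^2\le C\{\gamma^2\Delta(\mathcal L)+n\eta^2\},$$
*where $C$ does not depend on $\gamma$.*

**Proof** It suffices to exhibit a feasible field with this error. The affine part of $s$ is represented exactly. Fix $k$, put $v_k=\nabla F_k$, and let $L\in\mathcal L$ minimize $e=\|P_L-P_k\|$. We approximate $v_k$ to within $C(\gamma e+\eta)$ by a field *with values in $L_k$*. The second inequality in Eq. (8) then sums the errors.

If $e\ge\gamma$, Lemma 6(ii) gives a polynomial field within $\gamma^2\le\gamma e$ of $v_k$.

If $e<\gamma$, put $y=P_k(I-P_L)x$. By (d), $\|y\|_4\le Ce$. Since $v_k(P_Lx)=v_k(x-y)$,
$$|v_k(x)-v_k(P_Lx)-\nabla v_k(x)y|\le C|y|^2 .$$
Lemma 6(ii) gives a polynomial $H$ with values in $L_k^{\otimes2}$ and $\|\nabla v_k-H\|_4\le\gamma$. By Hölder's inequality, $v_k(P_Lx)+H(x)y$ is within $C\gamma e+Ce^2\le C\gamma e$ of $v_k$ in $L^2$.

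Finally, with $t=U_L^Tx$, replace $v_k(P_Lx)$ by $\sum_{|z|\le\eta^{-2}}v_k(\eta U_Lz)\varphi(t/\eta-z)$. The B-splines are a nonnegative partition of unity and $v_k$ is Lipschitz. So the error is at most $C\eta$ for $|t|\le1/(2\eta)$, and at most $C(1+|t|)$ everywhere. Its $L^2$ norm is at most $C\eta$. All coefficients used are bounded by poly. ■

**Lemma 10** *Put $N=\hat M-M$. For suitable constants $\rho$ and $K$, with probability at least $1-\eta$, Steps 3 and 4 give a list with $\Delta\le C(|N|^2+n\eta^2)$.*

**Proof** Let $\delta_k^2$ be $\eta^2$ plus the sum, over the $2q+1$ tensor indices, of $|P_kN|^2$ with $P_k$ acting on that index. By Eq. (8),
$$\sum_k\delta_k^2\le C(|N|^2+n\eta^2).$$
It suffices to find, for each $k$, a listed subspace within $C\delta_k$ of $L_k$. Distances between projectors are at most one, so we may assume $\delta_k\le\delta_0$ for a small constant $\delta_0$. Fix an isolating pair $(w,h)$ for $k$. For every $a$ from Lemma 8(iv), the factor $w$ in $h$ gives

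$$|Na|\le R\delta_k. \tag{12}$$

*Refinement.* Suppose $|u_0-w|\le\rho$, and put $\rho_t=2^{-t}\rho$. All iterates are within $3\rho$ of $w$. For small $\rho$, they therefore satisfy $|u_t|\le2$ and $h(u_t)\ge1/C$.

Assume $\operatorname{dist}(u_t,L_k)\le\rho_t$, as is true for $t=0$. Then $z=P_ku_t-u_t$ is feasible in Eq. (6), together with the $a$ that Lemma 8(iv) gives for $P_ku_t$. By Eq. (12), this pair has value at most $R\delta_k+C\rho_t^2$. The computed pair thus satisfies
$$|\hat Ma-u_{t+1}^{\otimes(q+1)}|\le C(\delta_k+\rho_t^2).$$

Contract this difference with $h$ and apply $I-P_k$. Since $\xi^{\otimes(q+1)}[h]=h(\xi)\xi$, Lemma 8(iii) gives $(I-P_k)(Ma)[h]=0$. The factor $w$ in $h$ gives $|(Na)[h]|\le R\delta_k$. What remains is $h(u_{t+1})(I-P_k)u_{t+1}$, so
$$\operatorname{dist}(u_{t+1},L_k)\le C_1(\delta_k+\rho_t^2).$$

Choose $\rho$ with $C_1\rho\le\frac14$ and $3\rho\sqrt r\le\frac12$. The induction then continues as long as $\rho_t\ge4C_1\delta_k$. The last radius is at most $\eta\le\delta_k$, so some iterate is within $C\delta_k$ of $L_k$.

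Take one such iterate for each basis vector $w$ of $L_k$. Their matrix has smallest singular value at least $\frac12$. Their span has the dimension of $L_k$ and is within $C\delta_k$ of it.

*Proposals.* It remains to obtain $|u_0-w|\le\rho$. By Lemma 8(ii) and $\delta_k\le1$, both $\sum_i|Y_i^Tw|^2$ and $\sum_i|Y_iw^{\otimes q}|^2$ are at most $C$. Hence $|(I-\Pi_1)w|$ and $|(I-\Pi_2)w^{\otimes q}|$ are at most $C/\sqrt K$.

Put $X(a)=\Pi_1(\hat Ma)\Pi_2$, and let $a^\star$ be given by Lemma 8(iv) for $u=w$. By Eq. (12),

$$\|X(a^\star)-w(w^{\otimes q})^T\|\le C(K^{-1/2}+\delta_k). \tag{13}$$

For $d_1\times d_2$ matrices $Z_i$ with $\|\sum Z_iZ_i^T\|,\|\sum Z_i^TZ_i\|\le K$, their series with standard normal coefficients has expected norm at most $\sqrt{2K\ln(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1). This applies to $Z_i=\Pi_1Y_i\Pi_2$.

Write the normal vector as $a=\zeta a^\star/|a^\star|+a'$, with $a'$ orthogonal to $a^\star$ and independent of $\zeta$. By Jensen's and Markov's inequalities, $\|X(a')\|\le C\sqrt{K\ln n}$ with probability at least $\frac12$. For large $K$, $\zeta\ge K\sqrt{\ln n}$ has probability at least $2n^{-K^2}$.

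On both events, $|a^\star|X(a)/\zeta$ also satisfies Eq. (13), with a larger $C$. Its top left singular vector is then within $C(K^{-1/2}+\delta_k)$ of $\pm w$. Choose $K$ and $\delta_0$ to make this at most $\rho$. All trials fail for a given $w$ with probability at most $e^{-n/\eta}$, and there are at most $Bn$ basis vectors in total. ■

#### A.2.2 Proof of the theorem

**Proof** Lemma 8(i) gives $|N|\le C\|\hat s-s\|_2+\eta$. By Lemmas 9 and 10, one round replaces $\Delta$ by at most $C\gamma^2\Delta+Cn\eta^2$. Choose $\gamma$, and with it $D$, so that $C\gamma^2\le\frac12$. Initially $\Delta=m\le Bn$. At the end, except with negligible probability,

$$\Delta(\mathcal L)^{1/2}+\|\hat s-s\|_2+|N|\le C\sqrt n\,\eta. \tag{14}$$

*Selection.* By Eq. (14) and Lemma 8(iv), the listed subspace closest to each $L_k$ is accepted.

Conversely, let $L$ be accepted, and put $\tau=\min_l\|(I-P_l)P_L\|$, with $\tau=1$ if $m=0$. If $\tau>0$, Lemma 7(i) gives a unit vector $w\in L$ and a tensor $h$ that vanishes on all $L_l$. Then $(Ma)[h]=0$ for every $a$. Contracting the acceptance inequality at the net point nearest $w$ with $h$ gives
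$$\tau^q/C\le h(w)\le\sqrt\eta+C\eta+R|N|.$$
So every accepted subspace is contained in some $L_k$ up to a negligible error.

We claim by induction that the kept subspaces are negligibly close to distinct $L_k$. Let the current subspace $L$ be nearly contained in $L_k$.

- If $L_k$ already has a kept representative, $L$ is discarded.
- If it has none and $\dim L=\dim L_k$, then $L$ is negligibly close to $L_k$, and (b) implies that $L$ is kept.
- The case of no representative and $\dim L<\dim L_k$ cannot occur. The accepted subspace closest to $L_k$ was examined earlier, and by the first two cases it left a representative.

Hence each $L_k$ gets exactly one representative, and $\|\hat P_k-P_k\|$ is negligible.

*Final fit.* After an orthogonal change of variables in $f_k$, $\|\hat U_k-U_k\|$ is negligible. Let $\tilde G$ be Eq. (2) with each $U_k$ replaced by $\hat U_k$. Then

$$|\nabla\tilde G(x)-s(x)|\le\text{negligible}\cdot|x|. \tag{15}$$

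Multiply $f_k$ by a smooth cutoff at scale $1/\eta$, equal to one for $|t|\le1/(2\eta)$ and zero for $|t|\ge1/\eta$. Since $|f_k(t)|\le C|t|^2$ and $|\nabla f_k(t)|\le C|t|$, the product has bounded derivatives of each order $i\ge2$. Its values at the points $\eta z$ are therefore feasible coefficients in Step 6.

A derivative of order $i$ of a spline in Eq. (7) is a local average of the $i$-th differences of its coefficients, divided by $\eta^i$. So these coefficients reproduce $\nabla f_k$ to within $C\eta$ in $L^2$. Together with Eq. (15), this shows that the minimizer has $\|\nabla\hat G-s\|_2$ negligible.

Each list has size poly, independently of the previous list, and there are logarithmically many rounds. Taking $C_*$ large completes the proof. ■

### A.3 Proof of Theorem 2 (total variation)

**Proof** The set $\Omega$ is convex. Each $V$ has dimension at most $qr$, so the tail condition and a union bound give $\Pr(x\notin\Omega)\le\varepsilon/2$.

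Put $\Psi=\tilde G-\hat G$. It is a quadratic plus a sum of functions of the $\hat P_kx$. The constraints in Step 6 bound its derivatives of orders $2,\dots,2q+1$ by $n^C$, and $\|\nabla\Psi\|_2$ is negligible. For $2\le i\le q$, Lemma 5 gives
$$\|\nabla^i\Psi\|_2^2\le C\|\nabla^i\Psi\|_{H^{i-1}}\|\nabla\Psi\|_2,$$
which is negligible too.

The estimated subspaces satisfy $\sum_k\hat P_k\preceq2BI$. By Lemma 7(ii), $\nabla^q\Psi$ is a sum of at most $n^C$ fields $Z$. Each depends only on $P_Vx$, for one of the spaces $V$ in the definition of $\Omega$. Each is $n^C$-Lipschitz and negligible in $L^2$.

Suppose $|Z(x)|\ge\zeta$ at some $x\in\Omega$, where $0<\zeta\le1$. Then $|Z|\ge\zeta/2$ on a ball of radius $\zeta n^{-C}$ around $P_Vx$ in $V$. Lemma 6(i) gives
$$\|Z\|_2^2\ge\zeta^{2+qr}n^{-C}e^{-C\kappa^2}\ge\zeta^{2+qr}(\varepsilon/n)^C.$$
So $\zeta$ is negligible, and hence so is $\sup_\Omega|\nabla^q\Psi|$.

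By Markov's inequality, the derivatives of orders $1,\dots,q-1$ are all negligible at some $x_0\in\Omega$. Taylor's formula along segments in $\Omega$ shows that $\sup_\Omega|\Psi-\Psi(x_0)|$ is negligible. By Eq. (15), $\hat G-\ln p_d$ therefore varies by at most $\varepsilon/4$ on $\Omega$, once $C_*$ is large. The estimated pdf is then within $\varepsilon/2$ of $p_d$ conditioned on $\Omega$, which is within $\varepsilon/2$ of $p_d$. ■

### A.4 Proof of Theorem 3 (recovery of both layers)

#### A.4.1 Lemma

Write $u\wedge v=uv^T-vu^T$. We may assume $g_k(0)=0$.

**Lemma 11** *The functions $f(t)=g(|A^{1/2}t|)$ of at most $r$ variables, with $g$ as in (c′), $g(0)=0$ and $B^{-2}I\preceq A\preceq I$, form an admissible family. Moreover, for a nonzero homogeneous polynomial $\sigma$ and a symmetric matrix $S$,*
$$\sigma(\partial)\{t\wedge S\nabla f\}\equiv0\quad\text{if and only if}\quad S\text{ is a multiple of }A^{-1}.$$

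**Proof** The operation $g\mapsto g'(\tau)/\tau=\int_0^1g''(\lambda\tau)\,d\lambda$ preserves evenness and costs two derivatives. Iterating it bounds the $i$-th derivative of $y\mapsto g(\sqrt y)$ by $C\sup|g^{(2i)}|$. This bounds the derivatives of $g(|t|)$ on the unit ball. Outside the ball, the chain rule and $|g'(\tau)|\le C|\tau|$ bound those of order at least two. Compactness follows from the Arzelà–Ascoli theorem, since the conditions on $g$ and $A$ are closed.

For the remaining claims, a linear change of variables reduces to $A=I$ and diagonal $S$. The $(i,j)$ entry of $t\wedge S\nabla f$ is then $(S_{jj}-S_{ii})\,t_it_j\,g'(|t|)/|t|$. It suffices to show that $f$ and, for $i\ne j$, the function $t_it_jg'(|t|)/|t|$ are irreducible.

Away from the origin, the Fourier transform of a radial function of polynomial growth has the form $\Phi(|\xi|^2)$, for a distribution $\Phi$ on $(0,\infty)$. Multiplying the function by $t_it_j$ changes its transform to $-4\xi_i\xi_j\Phi''(|\xi|^2)$. So in both cases the transform is, away from the origin, a nonzero homogeneous polynomial times a radial distribution.

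If multiplication by $\sigma$ annihilates this product, polar coordinates show that the radial factor is zero. The transform is then supported at the origin, and the function is a polynomial. Restricting it to a line shows that $g$ or $\tau g'(\tau)$ is a polynomial, and in either case $g$ is one. Since $g''$ is bounded, $g'''=0$, contradicting (c′). ■

#### A.4.2 Proof of the theorem

**Proof** Let $I_k$ be the support of row $k$ of $Q$, and let $L_k$ be the span of the $w_i$ with $i\in I_k$. By (a′), $P_k\preceq B\sum_{i\in I_k}w_iw_i^T$, so $\sum_kP_k\preceq rB^3I$. A filter outside $I_l$ is at distance at least $B^{-1/2}$ from $L_l$. With (b′), this gives (b). The unit $f_k$ has the form in Lemma 11, with

$$A_k=U_k^T\Big(\sum_iQ_{ki}w_iw_i^T\Big)U_k,\qquad\operatorname{tr}A_k=1. \tag{16}$$

Thus (a) to (d) hold with a larger $B$. Steps 1 to 5 give $\hat s$ and $\hat U_k$ with negligible errors, and we define $\tilde G$ as before.

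*Filters.* For a nonempty set $\mathcal K$ of at most $r$ units, consider $\sum_{k\in\mathcal K}(I-P_k)$. Suppose a unit vector $u$ is within $\tau$ of each $L_k$, $k\in\mathcal K$. Expand each $P_ku$ in the filters of $I_k$. By (a′), any two of the coefficient vectors differ by at most $C\tau$. So all coefficients outside $\bigcap_{k\in\mathcal K}I_k$ are at most $C\tau$, and $u$ is within $C\tau$ of the span of the common filters. That span is therefore the kernel of the matrix, and all its other eigenvalues are at least $1/C$.

Each filter $i$ is the only common filter of some $\mathcal K$. To see this, take a pool containing $i$. For each other member $i'$ of that pool, add a pool that contains $i$ but not $i'$, which exists by (b′).

Now compute all these matrices from the $\hat P_k$. Whenever exactly one eigenvalue is below $1/(2C)$, record its eigenvector. Up to sign and negligible error, this yields all the filters and nothing else. Distinct filters are a constant distance apart, as are $w_i$ and $L_k$ for $i\notin I_k$. We can thus remove duplicates and read off the sets $I_k$.

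*Pooling weights.* Fix $k$. If $\dim L_k=1$, then $A_k=1$. Otherwise compute an isolating pair $(w,h)$ for $k$ with respect to the estimated subspaces, using $\tau=1/(2B)$. A suitable $w$ can be found in a fixed finite net of the unit sphere of $\hat L_k$, and the rest of the construction in Lemma 7 is linear algebra.

With $t=\hat U_k^Tx$ and a constant degree $D_1$, define for a vector field $v$ the linear map
$$\Gamma_v(S)=\Big(\mathrm E\big\{t^\beta\,h(\partial)^2\,(t\wedge S\hat U_k^Tv)\big\}\Big)_{|\beta|\le D_1}.$$
For a scalar function $f$,
$$h(\partial)^2(t_if)=t_i\,h(\partial)^2f+2h_i(\partial)h(\partial)f,$$
where $h_i$ is the derivative of the polynomial $h$ along the $i$-th column of $\hat U_k$.

This identity has two consequences. First, Lemma 5 gives $|\Gamma_v(S)|\le C|S|\,\|v\|_2$. The empirical version of $\Gamma_{\hat s}$ is therefore negligibly close to $\Gamma_{\nabla\tilde G}$. Second, both terms contain $h(\partial)f$, so only unit $k$ contributes to $\Gamma_{\nabla\tilde G}$. Its entries are the moments of $\sigma(\partial)\{t\wedge S\nabla f_k\}$, where $\sigma(\xi)=h(\hat U_k\xi)^2$ has norm between $1/C$ and $C$.

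By Lemma 11, this function vanishes for $S=A_k^{-1}$. For $S$ of unit norm and orthogonal to $A_k^{-1}$, it lies in a fixed compact family of nonzero functions. Lemma 6(iii) gives a $D_1$ with $|\Gamma_{\nabla\tilde G}(S)|\ge1/C$ for all such $S$. The right singular vector of the empirical map with smallest singular value is thus negligibly close to $\pm A_k^{-1}/|A_k^{-1}|$.

Inverting it and normalizing the trace gives $A_k$. The filters in $I_k$ are well conditioned, so Eq. (16) gives the $Q_{ki}$ with negligible error.

*Nonlinearities.* Redefine $\hat L_k$ as the span of the estimated filters in $I_k$. Redefine $\tilde G$ as Eq. (1) with the estimated weights and the true $g_k$ and $\Lambda$. Eq. (15) still holds.

Carry out Step 6 with $\hat b=0$ and units $\hat g_k(\sqrt{\hat y_k})$, where each $\hat g_k$ is an even spline in one variable under the same coefficient constraints. The problem is again convex, and the sampled values of the truncated $g_k$ are feasible. Hence $\|\nabla\hat G-s\|_2$ is negligible.

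By the first paragraph of the proof of Lemma 11, the fitted units have bounded derivatives of orders $2,\dots,4q-1$. The proof of Theorem 2 therefore applies unchanged. ■
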